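# Tight Trade-offs between Function and Gradient Evaluations in the Deterministic Globalization of Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watchdog techniques globalize a gradient method while evaluating the objective function only occasionally. We determine how far this saving can be pushed by a deterministic algorithm that seeks a gradient of norm less than $\varepsilon$ for a smooth nonconvex function. The Lipschitz constant $L$ of the gradient and the initial optimality gap $\Delta$ are unknown, and $m$ function values are allowed. If $(L,\Delta)$ lies in a given compact set $U$ of positive pairs and $\varepsilon$ is small, the optimal dimension-free number of gradient evaluations has order $(P+2^{-m}A)/\varepsilon^2$. Here $P$ is the maximum of $L\Delta$ on $U$, and $A$ is the least area under a convex curve lying above $U$. When the second term dominates, the number is asymptotic to $A/(2^{m+1}\varepsilon^2)$, so that each function value halves the cost. We also consider algorithms whose cost is at most a fixed multiple of $L\Delta/\varepsilon^2$ whenever $L\ge L_0$, $\Delta\ge\Delta_0$ and $L\Delta\le TL_0\Delta_0$, where $L_0\Delta_0\ge\varepsilon^2$. The best dimension-free multiple has order $1+(\ln T)/(m+1)$. Both bounds are attained by watchdog algorithms.

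**Keywords:** watchdog technique, gradient method, evaluation complexity, lower bounds, unconstrained optimization

## 1. Introduction

We study the unconstrained problem

$$\min_{x\in R^n} f(x),$$

where $f$ may be nonconvex, $\nabla f$ is Lipschitz continuous with constant $L$, and $f(x^0)-\inf f\le\Delta$ at the starting point $x^0$. The aim is to find a point where $\|\nabla f\|<\varepsilon$. If $L$ is known, steepest descent achieves this with $O(1+L\Delta/\varepsilon^2)$ gradients and no function values. Usually neither constant is known, and function values are used to check whether the steps are making progress.

The check need not be made at every step. Building on [5] and [8], Grippo and Sciandrone [9] globalized the Barzilai-Borwein method [2] by a scheme that takes $N$ unchecked steps and then applies one nonmonotone watchdog test. They proved convergence for every fixed $N$. On the 66 problems summarized in their Table 2, raising $N$ from 2 to 20 reduces the function evaluations from 10050 to 1511, while the gradient evaluations increase only from 14706 to 15824. This raises the question of how rare the tests can be made, in this or any other scheme, before the saving must be paid for with gradients.

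Related methods trigger function evaluations by events along the trajectory [11], or avoid them altogether (see, e.g., [7, 12]). As to lower bounds, Carmon, Duchi, Hinder and Sidford [3] showed that order $L\Delta/\varepsilon^2$ queries are necessary in high dimension, even with function values. The work closest to ours is that of Chewi, Bubeck and Salim [6]. They obtained the same order in one dimension for deterministic algorithms without function values, and showed that function values make the one-dimensional complexity logarithmic. Extensions to higher-order smoothness are given in [14]. These bounds concern known constants, in which case function values do not affect the dimension-free order of complexity. Trade-offs between two kinds of evaluations have been studied for gradients and Hessians [1, 13], and upper bounds under a budget of function values appear in [15] for convex minimization.

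In this paper we determine the trade-off for deterministic algorithms, for every budget $m$ of function values, under two criteria.

Suppose first that $(L,\Delta)$ is only known to belong to a compact set $U\subset(0,\infty)^2$. Let $P$ be the maximum of $L\Delta$ on $U$, let $A$ be the least area under a nonnegative convex curve lying above $U$, and put $\xi=A/(2^mP)$. We prove that, for all sufficiently small $\varepsilon$, the optimal worst-case number of gradient evaluations is

$$\frac{P}{\varepsilon^2}\left(\frac{\xi}{2}+O(\ln(2+\xi))\right). \tag{1}$$

This holds in every dimension, with an absolute constant in the error term. When the dimension is unrestricted, the number also has exact order $(P+2^{-m}A)/\varepsilon^2$.

The second criterion requires easier problems to be solved faster, in the spirit of the price of adaptivity of [4]. Given lower estimates $L_0,\Delta_0>0$ with $L_0\Delta_0\ge\varepsilon^2$, and $T\ge1$, let

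$$U_T=\{(L,\Delta): L\ge L_0,\ \Delta\ge\Delta_0,\ L\Delta\le TL_0\Delta_0\}. \tag{2}$$

We ask for the least $R$ such that one algorithm uses at most $RL\Delta/\varepsilon^2$ gradients for every pair in $U_T$ and in every dimension. We prove that it has order

$$1+\frac{\ln T}{m+1}. \tag{3}$$

The two criteria give very different answers on $U_T$. To stay within a constant factor of the cost of the hardest problems, $\log_2\ln T+O(1)$ function values are necessary and sufficient as $T\to\infty$. To stay within a constant factor of $L\Delta/\varepsilon^2$ for every pair, order $\ln T$ values are necessary and sufficient. Neither number grows as $\varepsilon\to0$. The lower bounds place no restriction on the search directions and do not require any decrease of $f$.

Section 2 defines the model and the area $A$. Section 3 gives two watchdog algorithms and their complexity. Sections 4 and 5 establish the lower bounds in (1) and (3), respectively. Section 6 discusses the scope of the results, and two elementary lemmas are proved in the Appendix.

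## 2. Evaluation counts and a measure of uncertainty

We take $x^0=0$ and $f(0)=0$, so the value at the starting point is not charged. Let $\mathcal F(L,\Delta)$ be the class of coercive functions $f:R^n\to R$, with $n$ arbitrary, such that $\nabla f$ is $L$-Lipschitz, $f(0)=0$ and $\inf f\ge-\Delta$. These functions have compact level sets, as assumed in [9]. Coercivity is not used in our upper bounds.

An *algorithm* is a deterministic rule that chooses query points, beginning with the origin, on the basis of the previous answers. At each query point it receives the gradient, and it stops if this has norm less than $\varepsilon$. Otherwise it may request the function value there before choosing the next point. We denote by $n_g$ the number of queries and by $n_f$ the number of values requested. A method that evaluates $f$ at other points fits this model with at most $n_f$ additional queries.

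If $n_f\le m$ on the class under consideration, we may assume that the algorithm is defined, and requests at most $m$ values, whatever answers it receives.

For a nonempty compact set $U\subset(0,\infty)^2$, let $\mathcal F(U)$ be the union of the classes $\mathcal F(L,\Delta)$ with $(L,\Delta)\in U$. We denote by $G(U,m,\varepsilon)$ the least worst-case value of $n_g$ on $\mathcal F(U)$ among algorithms with $n_f\le m$. The algorithm may depend on $U$, $m$ and $\varepsilon$.

For $t>0$ and $L\ge0$ put

$$\tau_t(L)=\max\{0,\ t-Lt^2/4\}.$$

Then

$$\int_0^\infty\tau_t(L)\,dL=2,\qquad \tau_t(L)\le\min\{t,1/L\}. \tag{4}$$

**Definition 1.** A *profile* is a finite, possibly empty, sum $D=\sum_i w_i\tau_{t_i}$ with $w_i,t_i>0$. Its *area* is $\int_0^\infty D=2\sum_iw_i$. It *covers* a set $V$ of pairs if $D(L)\ge\Delta$ for all $(L,\Delta)\in V$. We denote by $A(V)$ the infimum of the areas of the profiles covering $V$.

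Since $\tau_t$ is a positive multiple of $\max\{0,4/t-L\}$, the profiles are exactly the convex piecewise linear functions on $[0,\infty)$ that vanish for large $L$. In particular, they are nonincreasing.

**Lemma 1.**

(i) *$A$ is monotone under inclusion, and $A(V\cup V')\le A(V)+A(V')$.*

(ii) *For $P>0$ and $0<a\le b$, there is a profile of area at most $P(3+\ln(b/a))$ that is at least $P/\max\{L,a\}$ for $0\le L\le b$. It covers every pair with $L\Delta\le P$ such that $L\in[a,b]$ or $\Delta\in[P/b,P/a]$.*

**Proof:** Monotonicity is clear, and the sum of profiles covering $V$ and $V'$ covers their union.

For (ii), take $P/L$ on $[a,b]$. Continue it by its tangent lines on $[0,a]$ and $[b,2b]$, and by zero afterwards. This function is convex and has integral $P(2+\ln(b/a))$. Replacing the curved part by sufficiently short chords gives the required profile. Finally, $L\Delta\le P$ and $P/b\le\Delta\le P/a$ imply $L\le b$ and $\Delta\le P/\max\{L,a\}$. $\square$

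A supporting line shows that $A=2L\Delta$ for a single pair. For the set (2), with $P=TL_0\Delta_0$, every covering profile dominates $P/L$ on $[L_0,TL_0]$, and hence

$$P\ln T\le A(U_T)\le P(3+\ln T).$$

The next lemma, proved in the Appendix, splits a set into two overlapping parts, each with at most about half of the area.

**Lemma 2.** *Let $V$ be a nonempty subset of a compact set in $(0,\infty)^2$, with $L\Delta\le P$ on $V$. There is $\lambda>0$ such that, for every $\theta\ge1$, both $A(V\cap\{L\ge\lambda\})$ and $A(V\cap\{L\le\theta\lambda\})$ are at most*

$$\frac{A(V)}2+P\left(5+\ln\theta+\ln\left(1+\frac{A(V)}P\right)\right).$$

From now on, given $U$ and $m$, we write

$$P=\max_{(L,\Delta)\in U}L\Delta,\qquad \xi=\frac{A(U)}{2^mP}.$$

## 3. Two watchdog algorithms

Both algorithms use the following block of unchecked steps, in which $\ell$ and $\delta$ are guesses for $L$ and $\Delta$.

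**Trial$(\ell,\delta)$.** Set $z_0=0$ and $N=\lfloor2\ell\delta/\varepsilon^2\rfloor+1$. Query the points $z_{i+1}=z_i-\nabla f(z_i)/\ell$ for $i=0,\dots,N-1$.

The gradient at the origin is evaluated only once, so a trial costs at most $N$ queries. At the price of one function value, it may be followed by the watchdog test

$$f(z_N)<-\delta. \tag{5}$$

**Lemma 3.** *Let $f\in\mathcal F(L,\Delta)$, and suppose that Trial$(\ell,\delta)$ is completed without stopping. If (5) holds, then $\Delta>\delta$. If (5) fails, then $L>\ell$. In particular, a trial with $\ell\ge L$ and $\delta\ge\Delta$ stops the algorithm.*

**Proof:** The first assertion follows from $f\ge-\Delta$. If $L\le\ell$, every step decreases $f$ by at least $\varepsilon^2/(2\ell)$, and hence (5) holds. $\square$

### 3.1. Minimizing the worst-case cost

The first algorithm spends its function values on short trials that locate $(L,\Delta)$. It then takes its steplengths from a profile covering the remaining pairs.

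**Watchdog Algorithm 1**

**Data.** $U$, $m$, $\varepsilon$. Set $V_0=U$, $\eta=1/(4+\xi)$ and $\gamma=1-\eta$.

**Step 1.** For $j=0,\dots,m-1$, take $\lambda$ from Lemma 2 applied to $V_j$, and set $\theta=2^{m-j}$. Perform Trial$(\lambda,P/(\theta\lambda))$ and its test (5). If the test holds, set $V_{j+1}=V_j\cap\{L\le\theta\lambda\}$. Otherwise set $V_{j+1}=V_j\cap\{L\ge\lambda\}$.

**Step 2.** Choose a profile $D=\sum_{i=1}^rw_i\tau_{t_i}$ with $t_1<\dots<t_r$ that covers $V_m$ and has area at most $A(V_m)+P$. Set $z=0$. For $i=1,\dots,r$, repeat the following $\lfloor w_i/(\gamma\varepsilon)^2\rfloor+1$ times:

- set $d=-\nabla f(z)/\|\nabla f(z)\|$, replace $z$ by $z+\gamma\varepsilon t_id$, and query $z$;
- if $\nabla f(z)^Td>-\gamma\varepsilon$, set $t=t_i$ and go to Step 3.

**Step 3.** For $k=1,\dots,\lceil\log_2(4/\eta)\rceil$, set $\ell=2^k\eta/t$ and perform Trial$(\ell,2P/\ell)$, without the test.

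**Proposition 1.** *There is an absolute constant $C$ such that, for every $U$ and $m$ and all sufficiently small $\varepsilon$, Algorithm 1 stops on every $f\in\mathcal F(U)$ with*

$$n_f\le m,\qquad n_g\le\frac P{\varepsilon^2}\left(\frac\xi2+C\ln(2+\xi)\right).$$

**Proof:** Fix $(L,\Delta)\in U$ with $f\in\mathcal F(L,\Delta)$. Since $\Delta>P/(\theta\lambda)$ implies $L<\theta\lambda$, Lemma 3 shows that this pair belongs to every $V_j$ generated.

We first prove termination. Consider a step of length $s=\gamma\varepsilon t_i$ in Step 2 after which the algorithm neither stops nor goes to Step 3. The derivative of $f$ along $d$ is at most $-\gamma\varepsilon$ at both ends of the step. At distance $\sigma$ from its beginning, this derivative is therefore at most $-\gamma\varepsilon+L\min\{\sigma,s-\sigma\}$. Hence $f$ decreases by at least

$$\gamma\varepsilon s-Ls^2/4=(\gamma\varepsilon)^2(t_i-Lt_i^2/4).$$

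The steps with $t_i<4/L$ come first, and there are such steps because $D(L)\ge\Delta>0$. If all of them were of the kind just considered, the total decrease would exceed $D(L)\ge\Delta$, which is impossible. So the algorithm either stops or enters Step 3 with $t<4/L$.

In the latter case the directional derivative has increased by more than $\eta\varepsilon$ over a distance $\gamma\varepsilon t$, so that $L>\eta/t$. One of the values $\ell$ in Step 3 then satisfies $L\le\ell<2L$. For this value $2P/\ell>\Delta$, and the algorithm stops by Lemma 3.

Next we bound $\xi_j=A(V_j)/P$. Put $h=\ln(2+\xi)$ and $k=m-j$. We claim that

$$\xi_j\le2^k\xi+20(h+k+3). \tag{6}$$

This is true for $j=0$. If it holds for some $j<m$, then $1+\xi_j\le42\cdot2^k(2+\xi)$, so $\ln(1+\xi_j)\le4+k+h$. Lemma 2 gives

$$\xi_{j+1}\le\frac{\xi_j}2+5+k+\ln(1+\xi_j)\le2^{k-1}\xi+11h+12k+39,$$

which implies (6) for $j+1$. Thus $\xi_m\le\xi+20(h+3)$.

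Adding the costs of the three steps, we obtain

$$\frac{\varepsilon^2n_g}{P}\le2+\frac{\xi_m+1}{2\gamma^2}+4\lceil\log_2(4/\eta)\rceil+o(1)\qquad(\varepsilon\to0).$$

The last term accounts for rounding and the first query. It is uniform in $f$, since there are at most $2^m$ possible sets $V_m$, and these sets and their profiles can be chosen independently of $\varepsilon$. The conclusion follows from $\gamma^{-2}\le\min\{2,1+6\eta\}$, $\eta\xi\le1$ and $h\ge\ln2$. $\square$

### 3.2. Adapting to each problem

The second algorithm needs no upper estimates. Its integer parameter $q$ controls the spacing of the tests. Between tests it divides its effort among several scales, as in universal restart strategies [10].

**Watchdog Algorithm 2**

**Data.** $\varepsilon$, $L_0$, $\Delta_0$ and an integer $q\ge1$. Set $\ell=L_0$ and $\delta=\Delta_0$.

**Step 1.** For $i=0,\dots,2q$, and for each $h=0,\dots,i$, perform Trial$(2^h\ell,2^{i-h}\delta)$ without the test.

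**Step 2.** Perform Trial$(2^q\ell,2^q\delta)$ and its test (5). If the test holds, replace $\delta$ by $2^q\delta$. Otherwise replace $\ell$ by $2^q\ell$. Go to Step 1.

**Proposition 2.** *Suppose that $L\ge L_0$, $\Delta\ge\Delta_0$ and $L_0\Delta_0\ge\varepsilon^2$. Then Algorithm 2 stops on every $f\in\mathcal F(L,\Delta)$ with*

$$n_f\le\frac1q\log_2\frac{L\Delta}{L_0\Delta_0},\qquad n_g\le289\,q\,\frac{L\Delta}{\varepsilon^2}.$$

**Proof:** By Lemma 3, the inequalities $\ell\le L$ and $\delta\le\Delta$ are preserved. Each test multiplies $\ell\delta$ by $2^q$. This proves termination and the bound on $n_f$.

In any one iteration, put $i^*=\lceil\log_2(L/\ell)\rceil+\lceil\log_2(\Delta/\delta)\rceil$, so that $2^{i^*}\ell\delta\le4L\Delta$. If $i^*\le2q$, Lemma 3 shows that the algorithm stops in Step 1 with $i\le i^*$. If $i^*>2q$, the two arguments of each trial in this iteration have product at most $2^{2q}\ell\delta<2^{i^*}\ell\delta$. In both cases, every trial performed has product at most $4L\Delta$.

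The products have the form $2^aL_0\Delta_0$ with $a$ a nonnegative integer. Each value of $a$ occurs in at most three iterations, and at most $2q+2$ times in each. A trial with this product costs at most $3\cdot2^aL_0\Delta_0/\varepsilon^2$ queries. Summing the geometric series gives $n_g\le1+72(2q+2)L\Delta/\varepsilon^2$, which implies the assertion. $\square$

## 4. A lower bound for the worst-case cost

Following [6], we report a constant negative slope at the query points and let the function rise between them. Two further ingredients are needed. We integrate the unavoidable decrease over all values of $L$, and we answer each request for a function value so that at least half of the area remains.

Let $Z\subset R$ be the union of $(-\infty,0]$ and finitely many compact intervals, which may be points. We call the components of $R\setminus Z$ *gaps*. For $c,\ell>0$ define

$$\varphi(y)=\int_0^y\big(\ell\,\mathrm{dist}(\sigma,Z)-c\big)\,d\sigma,\qquad E(\ell)=\sum_i\max\{0,\ cs_i-\ell s_i^2/4\}, \tag{7}$$

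where the $s_i$ are the lengths of the bounded gaps. The following properties are verified in the Appendix.

**Lemma 4.**

(i) *$\varphi$ is coercive, $\varphi'$ is $\ell$-Lipschitz, and $\varphi'=-c$ on $Z$.*

(ii) *On a bounded gap $(p,p+s)$ we have*

$$\varphi(p+s)-\varphi(p)=\ell s^2/4-cs,\qquad \varphi\ge\min\{\varphi(p)-c^2/(2\ell),\ \varphi(p+s)\}.$$

*On the unbounded gap $(p,\infty)$ we have $\varphi\ge\varphi(p)-c^2/(2\ell)$.*

(iii) *If there are at most $k$ bounded gaps, then $E$ is a profile of area at most $2kc^2$, and $E(\ell)\le kc^2/\ell$.*

(iv) *If $Z\cap(0,\infty)$ is finite, then $\varphi\ge-E(\ell)-c^2/(2\ell)$ on $R$.*

We can now prove (1).

**Proposition 3.** *For every nonempty compact $U\subset(0,\infty)^2$, every integer $m\ge0$ and all sufficiently small $\varepsilon$,*

$$\frac\xi2-5-\ln(4+\xi)\ \le\ \frac{\varepsilon^2G(U,m,\varepsilon)}{P}\ \le\ \frac\xi2+C\ln(2+\xi),$$

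*where $C$ is an absolute constant. The same bounds hold if the dimension is fixed at any $n\ge1$.*

**Proof:** The upper bound is Proposition 1. For the lower bound it suffices to treat $n=1$. Indeed, in higher dimension we can add the known term $\frac12L_{\min}\sum_{i\ge2}x_i^2$, where $L_{\min}$ is the least value of $L$ on $U$.

Fix $\eta\in(0,1/4]$, put $\gamma=1-\eta$, and suppose that $\varepsilon^2\le2\eta L\Delta$ on $U$. Consider an algorithm with $n_f\le m$ and $n_g\le H$ on $\mathcal F(U)$.

*The answers.* We answer its first $H$ queries with the derivative $-\varepsilon$. To supply function values, we maintain numbers $0\le u<v\le\infty$ and a finite set of points called *anchors*. Initially $u=0$, $v=\infty$, and the origin is the only anchor. Put

$$V(u,v)=\{(L,\Delta)\in U:\ \varepsilon u\le\Delta\le\varepsilon v\}.$$

A request at $y\le0$ receives the value $-\varepsilon y$. For a request at $y>0$, let $a$ be a nearest anchor and let $r=|y-a|$. We either *attach* $y$ to $a$ and answer $-\varepsilon(y-a)$, or make $y$ a new anchor and answer $0$. The choice is made as follows:

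- if $r\le u$, attach $y$;
- if $r\ge v$, make $y$ an anchor;
- if $u<r<v$ and $A(V(r,v))\ge A(V(u,r))$, attach $y$ and replace $u$ by $r$;
- in the remaining case, make $y$ an anchor and replace $v$ by $r$.

At all times, distinct anchors are at distance at least $v$, and each attached point is within distance $u$ of its anchor. By Lemma 1(i), each request preserves at least half of $A(V(u,v))$. The final values of $u$ and $v$ therefore satisfy $A(V(u,v))\ge P\xi$.

*The choice of $L$ and $\Delta$.* Define

$$V'=\{(L,\Delta)\in U:\ \varepsilon u/\eta\le\Delta\le\eta\varepsilon v/2\}.$$

The pairs in $V(u,v)\setminus V'$ have $\Delta$ in at most two intervals, whose endpoints have ratios $1/\eta$ and $2/\eta$. Lemma 1 gives

$$A(V')\ge P\big(\xi-7-2\ln(1/\eta)\big). \tag{8}$$

We shall prove that

$$2H\varepsilon^2\ge(1-\eta)(1-2\eta)A(V'). \tag{9}$$

Let $Z_0$ be the union of $(-\infty,0]$, the query points, and the intervals $[a-u,a+u]$ around the anchors. It has at most $H$ bounded gaps. Let $E$ be its profile in (7), with $c=\varepsilon$. If (9) fails, the profile $L\mapsto E(\gamma L)/(1-2\eta)$ has area less than $A(V')$. Hence some pair $(L,\Delta)\in V'$ satisfies

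$$E(L)\le E(\gamma L)<(1-2\eta)\Delta. \tag{10}$$

We construct $f\in\mathcal F(L,\Delta)$ that agrees with all our answers. The algorithm then fails to stop on $f$ within $H$ queries, and this contradiction proves (9).

*Matching the answers.* For consecutive anchors $a<a'$, let $I=[a+u,a'-u]$. The definition of $V'$ gives

$$\varepsilon|I|\ge\varepsilon(v-2u)\ge2\Delta/\eta-2\eta\Delta>\Delta.$$

The lengths $s_i$ of the gaps of $Z_0$ inside $I$ add up to $|I|$. By (10), they satisfy $\sum_i(\varepsilon s_i-\gamma Ls_i^2/4)\le\Delta$. Using $1/\gamma\ge1+\eta$ and $\eta\le1/4$, we obtain

$$\begin{aligned}\sum_i(Ls_i^2/4-\varepsilon s_i)&\ge(1+\eta)(\varepsilon|I|-\Delta)-\varepsilon|I|\\&\ge(1-\eta-2\eta^2)\Delta\ \ge\ 2\eta\Delta\ \ge\ 2\varepsilon u.\end{aligned} \tag{11}$$

For $y\in I$ consider

$$\int_I\big(L\,\mathrm{dist}(\sigma,\,Z_0\cup[y,a'-u])-\varepsilon\big)\,d\sigma.$$

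This integral is continuous in $y$. It equals $-\varepsilon|I|$ at $y=a+u$, and by (11) it is at least $2\varepsilon u$ at $y=a'-u$. Choose $y_I\in I$ where it equals $2\varepsilon u$.

Let $Z$ be obtained from $Z_0$ by adding $[y_I,a'-u]$ for each pair of consecutive anchors. Since the endpoints of $I$ belong to $Z_0$, each addition changes the distance function only inside its own interval $I$. Let $f$ be the function $\varphi$ of (7) for this set $Z$, with $c=\varepsilon$ and $\ell=L$. Then $f'=-\varepsilon$ at all queries. Moreover, $f$ vanishes at each anchor $a$ and equals $-\varepsilon(y-a)$ on $[a-u,a+u]$. Thus it agrees with all our answers.

*Bounding $f$ from below.* In an interval $I$, let $p$ be the last point of $Z_0$ in $[a+u,y_I]$. We have $f(a+u)=-\varepsilon u$, and the gaps between $a+u$ and $p$ are unchanged. By Lemma 4(ii), $f\ge-\varepsilon u-E(L)$ at all points of $Z_0\cap[a+u,p]$. On $[y_I,a'-u]$ the function decreases to $\varepsilon u$, so it is nonnegative there. Applying Lemma 4(ii) inside the gaps, including $(p,y_I)$ if it is nonempty, we get

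$$f\ge-\varepsilon u-E(L)-\frac{\varepsilon^2}{2L}\ge-\eta\Delta-(1-2\eta)\Delta-\eta\Delta=-\Delta$$

throughout $I$. The same argument applies beyond the interval around the last anchor. On the intervals around the anchors and on $(-\infty,0]$ the bound is immediate. Hence $f\in\mathcal F(L,\Delta)$, and (9) is proved.

Finally, take $\eta=1/(4+\xi)$. From (8) and (9),

$$\frac{2H\varepsilon^2}{P}\ge(1-3\eta)\xi-7-2\ln(4+\xi)\ge\xi-10-2\ln(4+\xi).\qquad\square$$

In one dimension and for $m=0$ the error term disappears: $\varepsilon^2G\to A(U)/2$ as $\varepsilon\to0$. The lower bound is (9), since $V'=U$ and $\eta$ is arbitrary. For the upper bound, use Step 2 of Algorithm 1 with small $\eta$ and a nearly optimal profile. If Step 3 is reached, the directional derivative has passed from at most $-\varepsilon$ to at least $\varepsilon$ over a distance less than $4\varepsilon/L$. One query at the midpoint then stops the algorithm. For a single pair this gives $(1+o(1))L\Delta/\varepsilon^2$, and so identifies the sharp constant in [6, Theorem 4].

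## 5. A lower bound for adaptive algorithms

For the second criterion we need examples on which even an algorithm with function values makes slow progress. As in [3], we use a chain of orthogonal directions chosen in response to the queries. Here, however, a new direction is introduced only after a function value has been requested. Between requests, the last direction behaves like the one-dimensional example (7), with its curvature still undecided.

The substitution $f(x)\mapsto\alpha f(\beta x)$ changes $(L,\Delta,\varepsilon)$ into $(\alpha\beta^2L,\alpha\Delta,\alpha\beta\varepsilon)$. It preserves $L\Delta/\varepsilon^2$ and allows us to normalize $\varepsilon$ and one Lipschitz constant.

**Lemma 5.** *Let $\varepsilon=1/2$, let $H\ge1$ be an integer, and consider any algorithm. There are integers $0=H_0<H_1<\dots<H_J=H$ and profiles $E_1,\dots,E_J$ such that:*

(i) *if the algorithm requests at most $m$ values, then $J\le m+1$;*

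(ii) *$E_j$ has area at most $2(H_j-H_{j-1})$, and $E_j(1)\le H_j-H_{j-1}$;*

(iii) *for every $j\in\{1,\dots,J\}$ and $\ell\ge1$, there is a function on $R^{2H}$ in the class*

$$\mathcal F\big(54\ell,\ 2H_{j-1}+E_j(\ell)+1\big)$$

*on which $n_g>H_j$. Among the first $H_j-1$ queries on this function, values are requested exactly at those numbered $H_1,\dots,H_{j-1}$.*

**Proof:** We answer $H$ queries in $R^{2H}$ and divide them into phases. A phase ends when a value is requested or when query $H$ is reached. Let $H_j$ be the number of the last query of phase $j$.

*The construction.* At the beginning of phase $j$, choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to all queries of the earlier phases. For a point $x$ write $y_j=e_j^Tx$. At the end of the phase, set

$$Z_j=(-\infty,0]\cup\{e_j^Tz:\ z\text{ is a query of phase }j\}.$$

Let $\varphi_{j,\ell}$ and $E_j$ be given by (7), with $Z=Z_j$ and $c=1$. Then (i) is clear, and (ii) follows from Lemma 4(iii).

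Let $b_j$ be the convolution of the indicator of $S_j=\{y:\mathrm{dist}(y,Z_j)\le1/8\}$ with the kernel $64\max\{0,1/8-|y|\}$. Then $0\le b_j\le1$, with $b_j=1$ on $Z_j$ and $b_j=0$ at distance at least $1/4$ from $Z_j$. Writing $|\cdot|$ for Lebesgue measure, we have

$$b_j'(y)=64\big(|S_j\cap[y,y+1/8]|-|S_j\cap[y-1/8,y]|\big).$$

Thus $|b_j'|\le8$, and $b_j'$ is 128-Lipschitz. With $\psi(y)=\sin(32y)/32$, define

$$f_{j,\ell}(x)=\sum_{i<j}\varphi_{i,1}(y_i)+\varphi_{j,\ell}(y_j)+\sum_{i=2}^jb_{i-1}(y_{i-1})\psi(y_i). \tag{12}$$

During phase $j$ we return the gradient of (12) with $\varphi_{j,\ell}(y_j)$ replaced by $-y_j$. This uses only $e_j$ and the data of completed phases. If a value is requested at the last query $z$ of the phase, we return $f_{j,1}(z)$.

*The algorithm does not stop.* At a query of phase $j$, let $i<j$ be the first index with $\mathrm{dist}(y_i,Z_i)<1/4$, if there is one. Then $b_{i-1}(y_{i-1})=0$ when $i>1$. The component of the returned gradient along $e_i$ is therefore

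$$\varphi_{i,1}'(y_i)+b_i'(y_i)\psi(y_{i+1})\le-\frac34+\frac8{32}=-\frac12.$$

If there is no such index, the component along $e_j$ is $-1$. In both cases the returned gradient has norm at least $\varepsilon$.

*Consistency.* At the queries of phase $j$ we have $\varphi_{j,\ell}'(y_j)=-1$, so $f_{j,\ell}$ has the reported gradients. Now consider a query of phase $i<j$. There $y_i\in Z_i$, and $y_h=0\in Z_h$ for all $h>i$. The difference $f_{j,\ell}-f_{i,1}$ is a sum of terms

$$\varphi_{h,\ell'}(y_h)+b_{h-1}(y_{h-1})\psi(y_h),\qquad i<h\le j,\quad \ell'\in\{1,\ell\}.$$

Each term has zero value and zero gradient at this query. Indeed, $\varphi_{h,\ell'}(0)=\psi(0)=0$, $\varphi_{h,\ell'}'(0)=-1$, $\psi'(0)=1$ and $b_{h-1}(y_{h-1})=1$. Hence $f_{j,\ell}$ agrees with all gradients of phases $1,\dots,j$ and with all values of phases $1,\dots,j-1$. These answers determine the first $H_j$ queries.

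*The constants.* In the variables $y_i$, the last sum in (12) has a locally Lipschitz gradient and, almost everywhere, a symmetric tridiagonal Hessian. The diagonal entries are at most $32+4$ in absolute value, and the off-diagonal entries at most $8$. The gradient of this sum is therefore 52-Lipschitz, and $\nabla f_{j,\ell}$ is $(\ell+52)$-Lipschitz. Also $f_{j,\ell}(0)=0$, and Lemma 4 gives

$$f_{j,\ell}\ge-\sum_{i<j}\left(H_i-H_{i-1}+\frac12+\frac1{32}\right)-E_j(\ell)-\frac1{2\ell}\ge-2H_{j-1}-E_j(\ell)-1.$$

Finally, add $\frac12\mathrm{dist}(x,B)^2$, where $B$ is a closed ball containing all queries. The resulting function is coercive, gives the same answers and satisfies the same lower bound. Its gradient has Lipschitz constant at most $\ell+53\le54\ell$. $\square$

The lemma contains the deterministic case of the first-order bound of [3]. To see this, normalize $\varepsilon=1/2$ and $L=54$, so that $L\Delta/\varepsilon^2=216\Delta$. If $\Delta\ge2$, take $H=\lfloor\Delta/2\rfloor$, $j=J$ and $\ell=1$. Since $2H_{J-1}+E_J(1)+1\le2H\le\Delta$, we obtain a function in $\mathcal F(L,\Delta)$ with $n_g\ge H+1>\Delta/2$. If $\Delta<2$, the first query already gives $n_g>\Delta/2$. Thus, however many values are allowed,

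$$\sup_{f\in\mathcal F(L,\Delta)}n_g\ge\frac{L\Delta}{432\,\varepsilon^2}. \tag{13}$$

This completes the description of the worst-case cost.

**Proposition 4.** *There are absolute constants $c_1,c_2>0$ such that, for every nonempty compact $U\subset(0,\infty)^2$, every $m\ge0$ and all sufficiently small $\varepsilon$, with the dimension unrestricted,*

$$c_1\frac{P+2^{-m}A(U)}{\varepsilon^2}\le G(U,m,\varepsilon)\le c_2\frac{P+2^{-m}A(U)}{\varepsilon^2}.$$

**Proof:** Proposition 3 gives the upper bound, and also the lower bound when $\xi\ge40$. When $\xi<40$, apply (13) to a pair with $L\Delta=P$. $\square$

We now prove (3). Let $R(T,m)$ be the infimum of the numbers $R$ for which a single algorithm satisfies

$$n_f\le m,\qquad n_g\le R\,\frac{L\Delta}{\varepsilon^2}\qquad\text{for all }(L,\Delta)\in U_T\text{ and }f\in\mathcal F(L,\Delta). \tag{14}$$

The algorithm may depend on $T$, $m$, $\varepsilon$, $L_0$ and $\Delta_0$.

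**Proposition 5.** *There are absolute constants $c_3,c_4>0$ such that, whenever $L_0\Delta_0\ge\varepsilon^2$, $T\ge1$ and $m\ge0$, with the dimension unrestricted,*

$$c_3\left(1+\frac{\ln T}{m+1}\right)\le R(T,m)\le c_4\left(1+\frac{\ln T}{m+1}\right).$$

**Proof:** For the upper bound, use Proposition 2 with $q=\lfloor(\log_2T)/(m+1)\rfloor+1$. This choice gives $n_f<m+1$ on $\mathcal F(U_T)$.

For the lower bound, suppose that (14) holds. By (13), $R\ge1/432$. Replacing $R$ by $\max\{R,1\}$ therefore loses at most a constant factor, and we may assume $R\ge1$. Normalize $\varepsilon=1/2$ and $L_0=54$, and put

$$K=L_0\Delta_0/\varepsilon^2=216\Delta_0\ge1,\qquad S=216R,\qquad H=\lfloor RTK\rfloor.$$

Apply Lemma 5. Fix $j\in\{1,\dots,J\}$ and define

$$p=H_j/S,\qquad \delta=\max\{\Delta_0,\ 4H_{j-1}+2\}.$$

Note that $p\le T\Delta_0$. Suppose that $p>\delta$, and let $1\le\ell\le p/\delta$. The pair $(54\ell,p/\ell)$ belongs to $U_T$, and for this pair (14) guarantees $n_g\le Sp=H_j$. The function in Lemma 5(iii) therefore cannot belong to $\mathcal F(54\ell,p/\ell)$. It follows that

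$$E_j(\ell)>\frac p\ell-2H_{j-1}-1\ge\frac p\ell-\frac\delta2\ge\frac p{2\ell}.$$

Integrating over $\ell$ and using Lemma 5(ii), we find

$$2Sp=2H_j\ge\int_1^{p/\delta}E_j(\ell)\,d\ell\ge\frac p2\ln\frac p\delta.$$

Thus $H_j\le Se^{4S}\delta$. This inequality also holds when $p\le\delta$. Since $\delta\le6\max\{H_{j-1},K\}$ and $6S\le e^S$, we conclude that

$$\max\{H_j,K\}\le e^{5S}\max\{H_{j-1},K\},\qquad j=1,\dots,J. \tag{15}$$

As $J\le m+1$, this gives $TK/2\le H\le Ke^{5S(m+1)}$. Hence $\ln T\le1296R(m+1)$, which together with $R\ge1$ proves the assertion. $\square$

Inequality (15) also limits the spacing of the watchdog tests. Take $j=J$ and $\ell=1$ in Lemma 5(iii). On this function, the algorithm evaluates $f$ at the queries numbered $H_1,\dots,H_{J-1}$. Between query $K$ and query $H$, therefore, the gradient count cannot grow by a factor larger than $e^{1080R}$ without a new function evaluation. Algorithm 2 shows that a factor exponential in $R$ is attainable for large $R$. In this sense the fixed period $N$ of [9] can be replaced by geometrically growing periods, but uniformly faster growth is incompatible with a bound $O(L\Delta/\varepsilon^2)$ for all $L\ge L_0$ and $\Delta\ge\Delta_0$.

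## 6. Concluding remarks

When both the curvature and the optimality gap are uncertain, a watchdog test identifies one of the two as having been underestimated. Our lower bounds show that no deterministic use of function values is essentially better. With $m$ values, the overhead caused by the uncertainty is divided by $2^m$ under the worst-case criterion. Under the adaptive criterion on $U_T$ it is divided only by a factor of order $m+1$.

The results concern exact evaluations and globally Lipschitz gradients, and the lower bounds are not claimed for randomized algorithms. The examples of Section 5 have dimension proportional to the number of queries, whereas Proposition 3 holds in every dimension. Algorithms 1 and 2 serve to show that the lower bounds are attained. They restart from the initial point, and they do not guarantee that the final point lies in the initial level set. Any local algorithm that uses only gradients, such as a safeguarded Barzilai-Borwein iteration, can be run in alternation with them while at most doubling the bounds on $n_g$. We do not know whether the logarithmic error term in (1) is necessary, nor the sharp constant in (3).

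## Appendix

**Proof of Lemma 2**

Choose a profile $\sum_iw_i\tau_{t_i}$ covering $V$, with area $B=2\sum_iw_i\le A(V)+P$. Let $t$ be a weighted median of the $t_i$, so that

$$\sum_{t_i<t}w_i\le B/4,\qquad\sum_{t_i>t}w_i\le B/4,$$

and set $\lambda=4/t$. The terms with $t_i\ge t$ vanish for $L\ge\lambda$. Hence $A(V\cap\{L\ge\lambda\})\le B/2$, which is within the asserted bound.

By (4), the terms with $t_i\le t$ add up to at most $tB/2=2B/\lambda$ at every $L$. Replace them by the profile of Lemma 1(ii) with

$$a=\frac{\lambda}{1+2B/P},\qquad b=\theta\lambda.$$

The new term alone covers the pairs of $V$ with $a\le L\le b$. For $L<a$ it is at least $P/a\ge2B/\lambda$, and so it dominates the terms removed. Consequently,

$$A(V\cap\{L\le\theta\lambda\})\le B/2+P\big(3+\ln\theta+\ln(1+2B/P)\big).$$

The assertion follows from $B\le A(V)+P$, from $1+2B/P\le3(1+A(V)/P)$, and from $7/2+\ln3<5$. $\square$

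**Proof of Lemma 4**

The distance function is 1-Lipschitz and vanishes on $Z$. Moreover, $\varphi(y)=-cy$ for $y\le0$, and $\varphi$ grows quadratically on the unbounded gap. This proves (i).

On a bounded gap we have $\varphi'(p+\sigma)=\ell\min\{\sigma,s-\sigma\}-c$, and integration gives the stated increment. If $\ell s\le2c$, then $\varphi$ is nonincreasing on the gap. Otherwise it decreases by $c^2/(2\ell)$ on $[p,p+c/\ell]$, increases up to $p+s-c/\ell$, and then decreases to $\varphi(p+s)$. On the unbounded gap its minimum is attained at $p+c/\ell$. This proves (ii).

Assertion (iii) follows from (4) and the identity $E=c^2\sum_i\tau_{s_i/c}$.

Under the assumption of (iv), summing the increments in (ii) gives $\varphi\ge-E(\ell)$ at every positive point of $Z$. Also $\varphi\ge0$ on $(-\infty,0]$. The bounds inside the gaps complete the proof. $\square$
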